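# Limits of Gadget Reductions for Weighted Even Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum weight even factor problem in odd-cycle-symmetric weighted digraphs is solved by a primal-dual algorithm of Takazawa (2005). One may hope to replace this algorithm by a gadget reduction to weighted matching, matroid intersection, or matroid parity. Here a gadget has to reproduce the optimal value for every choice of the vertices that may have a leaving arc and of those that may have an entering arc.

In this paper, we determine how well this can be done. For every $\rho<3/2$, we construct a symmetric digraph with symmetric weights that no matroid parity gadget approximates within the factor $\rho$, whatever its size and its matroid. The bound is tight, since bipartite matching attains $3/2$. If there is no odd cycle shorter than an odd number $k$, the tight bound is $k/(k-1)$. For matroid intersection and linear matroid parity, we also characterize the odd-cycle-symmetric instances that have exact gadgets, provided that the degrees are prescribed exactly or the weights are nearly equal. They are the instances whose weights are vertex-induced on every nonbipartite block of symmetric arcs.

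## 1 Introduction

Cunningham and Geelen [2, 3] introduced *path-matchings* and *even factors* as generalizations of matchings. For odd-cycle-symmetric digraphs, Pap [13] solved the maximum even factor problem combinatorially. Király and Makai [8] described the weighted problem by a linear program, assuming that each odd cycle has the same weight as its reverse. Under this assumption, Takazawa [15] gave a primal-dual algorithm, and Kobayashi and Takazawa [10] proved that weighted even factors induce M-concave functions, as weighted matchings do.

Many generalizations of matching need no algorithm of their own, because gadgets reduce them to a standard problem. Babenko [1] remarked that no reduction from even factors to matchings was known. A more powerful target is the weighted linear matroid parity problem, solved by Iwata and Kobayashi [6]. Indeed, unweighted even factors in odd-cycle-symmetric digraphs can be encoded in a linear matroid by means of the Tutte matrix.

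Meanwhile, some limits of gadgets have been found. Kazda, Kolmogorov and Rolínek [7] gave an even delta-matroid with no matching gadget. Shao and Živný [14] characterized the degree constraints that have one. The closest earlier work is that of Husić, Loho, Smith and Végh [5]. They constructed valuated matroids, on 32 or more elements, that cannot be obtained from an unweighted matroid by a weighted bipartite graph and contraction. These results concern exact representation by matching or matroid intersection. They do not cover matroid parity, and they give no tight approximation ratio.

In this paper, we prove that matroid parity gadgets are, in the worst case, no better for weighted even factors than simply ignoring the odd cycles. The latter loses a factor of at most $k/(k-1)$, where $k$ is the length of a shortest odd cycle. For every smaller factor, we construct a symmetric outerplanar instance that has no gadget achieving it (Theorem 3.2). The gadget may have any size, and its matroid need not be linear.

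We then characterize the odd-cycle-symmetric instances with an exact gadget for matroid intersection or linear matroid parity (Theorem 4.4). The weights must be vertex-induced on each nonbipartite block of symmetric arcs, and this suffices. The characterization holds for all weights if the degrees are prescribed exactly. If the degrees are only bounded from above, it holds when the weights lie within a factor $1+1/(12n^2)$ of each other, where $n$ is the number of vertices. Vertex-induced weights are a familiar sufficient condition in gadget constructions for restricted matchings (see [12], for example). Here they are also necessary.

These results are unconditional. They concern reductions by local replacement, and they are not lower bounds on running time.

## 2 Gadgets for the Weighted Even Factor Problem

Let $G=(V,A)$ be a digraph without loops or parallel arcs, and let $w\in\mathbb{R}^A$ be positive. An *even factor* is a union of vertex-disjoint directed paths and directed cycles of even length. An arc is *symmetric* if its reverse is present, and $G$ is *symmetric* if all its arcs are. We call $(G,w)$ *odd-cycle-symmetric* if every odd directed cycle $C$ has a reverse $\bar C$ in $G$, and $w(C)=w(\bar C)$. The subgraph induced by $U\subseteq V$ is $G[U]=(U,A[U])$.

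Each vertex $v$ has two *terminals* $v^+$ and $v^-$. For $U\subseteq V$, we write $U^+$ and $U^-$ for the corresponding sets of terminals, and $U^\pm$ for their union. We identify an arc $uv$ with the set $\{u^+,v^-\}$. For $M\subseteq A$, let $\partial M$ be the union of these sets. A set $X\subseteq V^\pm$ is *feasible* if $X=\partial M$ for an even factor $M$. Define

$$
f(X):=\max\{w(M)\mid \partial M=X\},\qquad F(X):=\max\{w(M)\mid \partial M\subseteq X\},
$$

where $M$ ranges over the even factors and $\max\emptyset=-\infty$. If $G$ is a strong component of a larger digraph, the other arcs affect $G$ only through the set $X$ of terminals that they leave available. Thus $F$ is the function that a local replacement of $G$ has to reproduce, and $f$ is its counterpart for prescribed degrees.

A *star* of $A'\subseteq A$ is the set of all arcs of $A'$ containing a given terminal. A function on arcs is *vertex-induced* on $A'$ if it has the form $uv\mapsto\pi_u^++\pi_v^-$ there.

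**Definition 2.1.** *A* gadget *is a matroid whose ground set is partitioned into $V^\pm$, a set of* free *elements, and* pairs. *Each pair is declared* tied *or* exclusive, *and each paired element $z$ has a real weight $c_z$. A base $B$ is a* solution for $X\subseteq V^\pm$ *if $B\cap V^\pm=X\triangle V^+$, and $B$ contains zero or two elements of each tied pair and exactly one element of each exclusive pair.*

*Let $\mathrm{opt}(X)$ be the maximum weight of a solution for $X$. We require $\mathrm{opt}(\emptyset)>-\infty$, and call $g(X):=\mathrm{opt}(X)-\mathrm{opt}(\emptyset)$ the* value function. *For $\rho\ge1$, a* $\rho$-gadget *for $(G,w)$ is a gadget with $F\le g\le\rho F$.*

A gadget is *linear* if its matroid is representable over some field. It is an *intersection gadget* if all its pairs are exclusive. Weighted matching gives linear gadgets: take a partition matroid on the half-edges and tie the two halves of each edge. Weighted matroid intersection gives intersection gadgets: take the direct sum of one matroid and the dual of the other.

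The details of Definition 2.1 cause little loss of generality. Free parallel copies of the elements let us use independent sets in place of bases. Two-element uniform matroids of rank one, attached by pairs, let us do each of the following while preserving linearity:

- replace an exclusive pair by two tied pairs;
- complement a terminal, by a tied pair;
- put a weight on a terminal or a free element, by an exclusive pair.

A function $\varphi:\mathbb{Z}^N\to\mathbb{R}\cup\{-\infty\}$ with finite effective domain is *M-concave* if the following holds. For $x,y$ in the domain and each unit step $s$ from $x$ toward $y$, some unit step $t$ from $x+s$ toward $y$ satisfies $\varphi(x)+\varphi(y)\le\varphi(x+s+t)+\varphi(y-s-t)$. An M-concave function on sets of a fixed size is a *valuated matroid* [4].

**Theorem 2.2** (Kobayashi, Murota and Tanaka [9]). *If $\varphi$ is M-concave and $N_1,\dots,N_l$ partition $N$, then the aggregation $y\mapsto\max\{\varphi(x)\mid x(N_i)=y_i\ (i=1,\dots,l)\}$ is M-concave.*

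A *pairing* $P$ of $X$ is a partition of $X$ into two-element sets. Its *value* is $\mathrm{val}(P):=\sum_{e\in P}g(e)$. The next lemma is the analogue of the upper-bound and unique-max lemmas for valuated matroids [11].

**Lemma 2.3.** *For any gadget and any $X$ of even size, $g(X)$ is at most the maximum value of a pairing of $X$. Equality holds if this maximum is finite and is attained by only one pairing.*

*Proof.* **(Exchange)** We first show that $g$ is M-concave on the sets of even size. A linear function on the bases of a matroid is M-concave, by symmetric base exchange. M-concavity is preserved by direct sums, by complementing a $0/1$ coordinate, and by fixing a coordinate.

In all solutions for sets of even size, the number of free elements has the same parity. Take the direct sum with the zero function on the subsets of that parity in a copy of the free set, and tie each free element to its copy. Complement $V^+$ and one element of each tied pair. Then aggregate each pair and fix its sum to one. The result is $g$ on the sets of even size, up to a constant. By Theorem 2.2, for such sets $X,Y$ and $x\in X\triangle Y$, there is $y\in(X\triangle Y)-x$ with

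$$
g(X)+g(Y)\le g(X\triangle\{x,y\})+g(Y\triangle\{x,y\}).\tag{2.1}
$$

**(Upper bound)** Apply (2.1) with $Y=\emptyset$, and use induction on $|X|$.

**(Equality)** Let $\{x,x'\}$ belong to the unique best pairing, which has value $\gamma$. Put $X'=X-x-x'$. By induction, $g(X')+g(\{x,x'\})=\gamma$. Apply (2.1) to these two sets and $x$. If $y\in X'$, the upper bound gives a pairing of $X$ that contains $\{x',y\}$ and has value at least $\gamma$, a contradiction. Hence $y=x'$ and $g(X)\ge\gamma$. □

A gadget is *generic* if distinct sets of paired elements have distinct weights. Then all optimal solutions for a given $X$ agree on the paired elements. Suppose $g$ is finite on the arcs. For a paired element $z$ of a generic gadget, define

$$
D_z:=\{e\in A\mid \text{the optimal solutions for } e \text{ and for } \emptyset \text{ differ at } z\}.
$$

**Lemma 2.4.** *Let $A'\subseteq A$. Suppose that, after every sufficiently small generic perturbation of $c$, each $D_z\cap A'$ is a disjoint union of stars of $A'$. Then $g$ is vertex-induced on $A'$.*

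*Proof.* In a generic gadget we have $g(e)=\sum_{z:\,e\in D_z}\pm c_z$, where the sign depends only on whether $z$ is in the optimal solution for $\emptyset$. Hence the perturbed value functions are vertex-induced on $A'$. Vertex-induced functions form a linear subspace, so the same holds for their limit $g$. □

The following construction provides all the gadgets that we need. It rests on the matrix formulation of Cunningham and Geelen [2, 3].

**Proposition 2.5.** *Partition $A$ into pieces, each of which is a single arc or a symmetric subgraph on which $w$ is vertex-induced. Consider the arc sets $M$ that have in- and out-degrees at most one and contain no odd cycle within a piece. The maximum of $w(M)$ subject to $\partial M=X$ is the value function of a linear intersection gadget. The same holds for $\partial M\subseteq X$.*

*Proof.* For a piece with vertex set $U$, let $\Lambda$ be the $U\times U$ matrix with an indeterminate over $\mathbb{Q}$ at each arc of the piece and zeros elsewhere. The only relations are $\Lambda_{vu}=-\Lambda_{uv}$ for opposite arcs of the piece.

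The terms of $\det\Lambda[I,J]$ correspond to the unions $M$ of disjoint paths and cycles with $\partial M=I^+\cup J^-$. Two terms have the same monomial exactly when they differ by reversing cycles. A reversal changes the sign exactly when the cycle is odd. Hence the bases of $(\mathrm{Id}\mid\Lambda)$ are the sets $Y\triangle U^+$ with $Y$ feasible in the piece. Put this matroid on a private copy of $U^\pm$, and call the copies in $Y$ *used*.

Give each private copy a new *mate*, which forms an exclusive pair with it. On a terminal $x$ and the mates of its copies, put the uniform matroid of rank one if $x\in V^+$, and of corank one if $x\in V^-$. In a solution for $X$, exactly one copy of $x$ is then used if $x\in X$, and none otherwise.

Let $\pi$ induce $w$ on a piece. Give the weight $\pi_u^+$ to the mate of its copy of $u^+$, and $\pi_v^-$ to its copy of $v^-$. All other weights are zero. This proves the first claim. For the second, add a free element to each uniform matroid, keeping its rank or corank equal to one. □

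## 3 A Tight Lower Bound

In this section, gadgets are arbitrary and $k\ge3$ is odd. First, we show that a good gadget is vertex-induced on two adjacent odd cycles.

**Proposition 3.1.** *Suppose $G[U]$ is symmetric, and its underlying graph consists of two $k$-cycles that share exactly one edge and its ends. Suppose the weights on $A[U]$ lie in $[m,m']$, where $\rho(k-1)m'<km$. Then the value function of every $\rho$-gadget for $(G,w)$ is vertex-induced on $A[U]$.*

*Proof.* We have $m\le g(e)\le\rho m'<2m$ for $e\in A[U]$, and $g=0$ on all other two-element subsets of $U^\pm$.

**(Odd cycles)** Let $C$ and $\bar C$ be the orientations of one of the two cycles, and let $X=V(C)^\pm$. The arcs in $C\cup\bar C$ form a single $2k$-cycle on $X$, whose perfect matchings are $C$ and $\bar C$. Both have value at least $km$.

Every other pairing of $X$ contains a non-arc, and so has value at most $\rho(k-1)m'<km$. An even factor on $V(C)$ has at most $k-1$ arcs, so $g(X)<km$ as well. By Lemma 2.3, the best pairing cannot be unique. Therefore

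$$
\mathrm{val}(C)=\mathrm{val}(\bar C).\tag{3.1}
$$

**(Separated arcs)** Call $e=uv$ and $e'=u'v'$ in $A[U]$ *separated* if $u\ne u'$, $v\ne v'$, and at least one of $uv'$ and $u'v$ is not an arc. Then the pairing $\{e,e'\}$ has value at least $2m$, and the other two pairings of $e\cup e'$ have value at most $\rho m'$. Lemma 2.3 gives

$$
g(e\cup e')=g(e)+g(e').\tag{3.2}
$$

**(Perturbation)** We derived (3.1) and (3.2) from strict inequalities, so they hold for all weights near $c$. Take generic weights near $c$, and increase one weight $c_z$ by a small $t$. Then $g(X)$ changes by $\pm t$ if the optimal solutions for $X$ and $\emptyset$ differ at $z$, and is unchanged otherwise. The sign does not depend on $X$.

Thus (3.1) implies $|D_z\cap C|=|D_z\cap\bar C|$. The left-hand side of (3.2) cannot change by $\pm2t$, so $D_z$ contains no two separated arcs.

**(Stars)** Since $2k\ge6$, any two arcs of $C\cup\bar C$ without a common terminal are separated. Hence $D_z\cap(C\cup\bar C)$ is empty or a star of $C\cup\bar C$. This holds for each of the two cycles.

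Suppose $D_z$ contains no arc on the shared edge. Then these stars are centered at vertices of degree two, and they are disjoint stars of $A[U]$.

Suppose instead that $D_z$ contains an arc $uv$ on the shared edge. Then each of the two stars is centered at $u^+$ or at $v^-$. If the centers differed, $D_z$ would contain arcs $uv'$ and $u'v$, with $u'$ and $v'$ on different cycles and off the shared edge. These arcs are separated, a contradiction. So the centers agree, and $D_z\cap A[U]$ is a star of $A[U]$.

Lemma 2.4 completes the proof. □

We now chain these pairs of cycles around one vertex and let the weights grow slowly.

**Theorem 3.2.** *Let $k\ge3$ be odd.*

1. *Every weighted digraph with no odd cycle shorter than $k$ has a $\frac{k}{k-1}$-gadget.*
2. *For every $\rho$ with $1\le\rho<\frac{k}{k-1}$, some symmetric digraph with symmetric positive integer weights has no $\rho$-gadget. Its underlying graph is outerplanar and has girth $k$.*

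*Proof.* **(Upper bound)** Apply Proposition 2.5 with single arcs as the pieces. Then $g(X)$ is the maximum weight of a bipartite matching within $X$, so $g\ge F$. Deleting a lightest arc from each odd cycle shows $F\ge\frac{k-1}{k}g$.

**(Lower bound)** Choose a rational $\lambda>1$ with $\sigma:=k-\rho(k-1)\lambda^2>0$. Choose an integer $l$ with $\sigma\lambda^{l-1}>\rho k\lambda$.

Take vertices $u,v_0,\dots,v_l$ and edges $uv_i$ of weight $\lambda^i$. For $i=1,\dots,l$, join $v_{i-1}$ to $v_i$ by a new path $Q_i$ with $k-2$ edges, each of weight $\lambda^i$. This graph is outerplanar and has girth $k$. Replace each edge by two opposite arcs of the same weight.

Let $C_i$ be an orientation of the $k$-cycle formed by $u$ and $Q_i$. Let $M_i$ consist of $(k-1)/2$ cycles of length two that cover the vertices of $Q_i$. Suppose a $\rho$-gadget exists, and put

$$
\theta_i:=\mathrm{val}(C_i)-\mathrm{val}(M_i).
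$$

The weights on $V(C_i)\cup V(C_{i+1})$ lie in $[\lambda^{i-1},\lambda^{i+1}]$. By Proposition 3.1, $g$ is induced there by some $\pi$. Both $\theta_i$ and $\theta_{i+1}$ equal $\pi_u^++\pi_u^-$. Hence $\theta_1=\dots=\theta_l$. On the other hand,

$$
\theta_l\ge k\lambda^{l-1}-\rho(k-1)\lambda^l\ge\sigma\lambda^{l-1}>\rho k\lambda\ge\theta_1,
$$

a contradiction. Scaling makes the weights integral. □

For $\rho=1$, four vertices suffice. Take two triangles sharing an edge. Give weight 4 to one unshared edge and weight 3 to the others. Proposition 3.1 applies since $2\cdot4<3\cdot3$. The weights are not vertex-induced, because the two perfect matchings of the outer 4-cycle weigh 7 and 6. So this instance has no exact gadget.

## 4 Exact Gadgets

In this section, we determine when an exact linear gadget or intersection gadget exists. The argument of Section 3 needs induced odd cycles, and these need not cover a nonbipartite block. We use the following lemma instead.

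**Lemma 4.1.** *Let $H$ be a 2-connected nonbipartite undirected graph.*

1. *The neighbors of any vertex $u$ can be ordered as $v_0,\dots,v_d$ so that, for each $t\ge1$, some odd cycle contains $u$ and $v_t$ but none of $v_{t+1},\dots,v_d$.*
2. *Let $S$ and $T$ be disjoint nonempty vertex sets. Call a path an* ear *if its two ends, and none of its inner vertices, lie in $S\cup T$. Then there is an even ear from $S$ to $T$, or there is an odd ear with both ends in one of the two sets and no inner vertex adjacent to the other set.*

*Proof.* Any two vertices are joined by paths of both parities. Indeed, by Menger's theorem they have disjoint paths to an odd cycle, and we may go around that cycle in either direction.

**(1)** It follows that $u$ lies on an odd cycle. A shortest such cycle $C$ has no chord at $u$, so it contains exactly two neighbors $v_0,v_1$ of $u$. Given $v_0,\dots,v_{t-1}$, take a shortest path in $H-u$ from the remaining neighbors to $C-u$, and let $v_t$ be its first vertex. The edge $uv_t$, this path, and one of the two routes back to $u$ along $C$ form the required cycle.

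**(2)** Suppose there is no even ear from $S$ to $T$. Split an even path from $S$ to $T$ into ears. An odd number of them join $S$ and $T$, and these are all odd. So some ear with both ends in the same set is odd. If one of its inner vertices had a neighbor in the other set, we would obtain two ears between $S$ and $T$ of different parities, a contradiction. □

In the next two propositions, $G$ is symmetric and has $n$ vertices, and its underlying graph is 2-connected and nonbipartite. Fix $W>0$ and put $K:=10nW$.

We first study a gadget in which one pair $\{a,b\}$ is left open. Let $\mu$ be a valuated matroid of rank $n+1$ on $V^\pm\cup\{a,b\}$. For $I,J\subseteq V$, write $[I,J]:=(V\setminus I)^+\cup J^-$. For $|I|=|J|$, define

$$
h_a(I,J):=\mu([I,J]+a),\qquad h_b(I,J):=\mu([I,J]+b),\qquad h:=\max\{h_a,h_b\}.
$$

We omit the braces of singletons.

**Proposition 4.2.** *Suppose $h_a(\emptyset,\emptyset)=0>h_b(\emptyset,\emptyset)$. Suppose $|h(I,J)|\le W$ if $I^+\cup J^-$ is feasible, and $h(I,J)\le-K$ otherwise. Then $D:=\{ij\in A\mid h_b(i,j)\ge h_a(i,j)\}$ is empty or a star of $A$.*

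*Proof.* Define

$$
\alpha(I,J):=\mu([I,J]+a+b)\quad(|I|=|J|+1),\qquad \beta(I,J):=\mu([I,J])\quad(|J|=|I|+1),
$$

and put $\alpha_i:=\alpha(i,\emptyset)$ and $\beta_j:=\beta(\emptyset,j)$.

There is a symmetry between $\alpha$ and $\beta$. Dualize $\mu$, interchange $v^+$ with $v^-$ for all $v$, and interchange $a$ with $b$. This transposes all arguments, interchanges $\alpha$ with $\beta$, and preserves the hypotheses.

**(Exchange inequalities)** We use the five inequalities below. In (4.1), $i\in I$ and $j\in J$. In (4.3), $I\subseteq I'$ and $j\notin J\cup J'$.

$$
\alpha(I,J-j)+\beta(I-i,J)\le\max\{h_a(I,J)+h_b(I-i,J-j),\ h_b(I,J)+h_a(I-i,J-j)\},\tag{4.1}
$$

$$
h_b(i,j)+h_a(\emptyset,\emptyset)\le\max\{h_a(i,j)+h_b(\emptyset,\emptyset),\ \alpha_i+\beta_j\},\tag{4.2}
$$

$$
\beta(I,J+j)+h(I',J')\le\max\Big\{h(I,J)+\beta(I',J'+j),\ \max_{k\in J'\setminus J}\big(\beta(I,J+k)+h(I',J'-k+j)\big)\Big\},\tag{4.3}
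$$

$$
\beta(u,\{j,k\})+h_a(\emptyset,\emptyset)\le\max\{\beta_j+h(u,k),\ \beta_k+h(u,j)\},\tag{4.4}
$$

$$
\beta_v+h(\{u,u'\},\{v,v'\})\le\max\{\beta(u,\{v,v'\})+h(u',v),\ \beta(u',\{v,v'\})+h(u,v)\}.\tag{4.5}
$$

Each is the exchange axiom for the two sets on its left-hand side, where $h$ is represented by whichever of $h_a,h_b$ attains it. The exchanged elements are $a$, $b$, $j^-$, $u^+$ and $v'^-$, respectively.

By (4.1), we have $\alpha_i+\beta_j\le h(i,j)$ for all $i,j$. Since $h_b(\emptyset,\emptyset)<0$, (4.1) and (4.2) give

$$
D=\{ij\in A\mid\alpha_i+\beta_j=h(i,j)\}.\tag{4.6}
$$

**(Odd cycles)** Let $U$ be the vertex set of an odd cycle, which need not be induced. Then $U^\pm$ is not feasible. For all $i,j\in U$, the set $(U-i)^+\cup(U-j)^-$ is feasible: take the even path from $j$ to $i$ along the cycle, and cover the rest by cycles of length two.

Put $\alpha[U]:=\max_{j\in U}\alpha(U,U-j)$ and $\beta[U]:=\max_{i\in U}\beta(U-i,U)$. By (4.1),

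$$
\alpha[U]+\beta[U]\le W-K.\tag{4.7}
$$

Let $I\subseteq U$, $|I|=|J|\le1$ and $j\in U\setminus J$. Choose $i\in U\setminus I$ and apply (4.3) with $(I',J')=(U-i,U-j)$. We obtain

$$
\beta(I,J+j)\le2W+\max\Big\{\beta[U],\ \max_{k\in U\setminus(J+j)}\beta(I,J+k)\Big\}.\tag{4.8}
$$

**(Large entries)** Assume $D\ne\emptyset$, so that $\max_i\alpha_i+\max_j\beta_j\ge-W$. Sort the $\alpha_i$ in nonincreasing order, and cut the list at the first drop greater than $5W$. Let $S$ be the set of vertices before the cut, or $V$ if there is no such drop. Define $T$ from the $\beta_j$ in the same way. Then

$$
\alpha_i+\beta_j\ge-W-10(n-1)W=9W-K\qquad(i\in S,\ j\in T).\tag{4.9}
$$

Hence $h(i,j)>-K$, and $ij$ is an arc, for all $i\in S$ and $j\in T$. In particular, $S\cap T=\emptyset$.

If $U\cap T=\{j\}$, then (4.8) with $I=J=\emptyset$ gives $\beta[U]\ge\beta_j-2W$. The symmetric statement, combined with (4.7), shows that

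$$
U\cap S=\{i\}\quad\text{implies}\quad\beta[U]\le3W-K-\alpha_i.\tag{4.10}
$$

**(One of $S$ and $T$ is a singleton)** Suppose $|S|,|T|\ge2$, and apply Lemma 4.1(2). An even ear from $i\in S$ to $j\in T$ forms an odd cycle with the edge $ij$. Its vertex set $U$ satisfies $\beta_j-2W\le\beta[U]\le3W-K-\alpha_i$, which contradicts (4.9).

By symmetry, we may therefore take an odd ear with ends $v,v'\in T$ and no inner vertex adjacent to $S$. Let $\tau:=\min_{j\in T}\beta_j$. Any $u\in S$ forms an odd cycle with this ear. Let $U$ be its vertex set. By (4.9) and (4.10), $\beta[U]\le\tau-6W$. For $k\in U-v-v'$, we have $k\notin T$ and $uk\notin A$. Since $\beta_v\le\tau+5(n-1)W$, (4.4) gives

$$
\beta(u,\{v,k\})\le\max\{\beta_v-K,\ \beta_k+W\}<\tau-4W.
$$

Now (4.8) yields $\beta(u,\{v,v'\})<\tau-2W$ for every $u\in S$.

Apply (4.5) to distinct $u,u'\in S$. Its right-hand side is less than $\tau-W$. Its left-hand side is at least $\tau-W$, because $\{uv,u'v'\}$ is an even factor. This is a contradiction.

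**(The star)** By symmetry, let $S=\{u\}$. Adding a multiple of $|Z\cap\{a,b\}|-1$ to $\mu(Z)$ shifts $\alpha$ and $\beta$ by opposite constants, so we may assume $\alpha_u=0$. Then $\beta_j\le h(u,j)\le W$ for all $j$. For $i\ne u$, we get $\alpha_i+\beta_j<-4W$. By (4.6), every arc of $D$ leaves $u$.

Order the neighbors of $u$ as in Lemma 4.1(1), and put $r_j:=\beta(u,\{v_0,j\})$ for $j\ne v_0$. If $j$ is not a neighbor of $u$, which includes $j=u$, then $r_j\le W-K$ by (4.4). Apply (4.8) and (4.10) to the odd cycle for $v_t$, with $I=\{u\}$ and $J=\{v_0\}$. Induction on $t$ gives

$$
r_{v_t}\le(2t+3)W-K<-2W\qquad(1\le t\le d\le n-2).
$$

Finally, let $\{j,k\}=\{v_0,v_t\}$, in either order. By (4.3) with $I=J=\emptyset$,

$$
\beta_j+h(u,k)\le\max\{r_{v_t},\ \beta_k+h(u,j)\}.
$$

If $uj\in D$, then $\beta_j=h(u,j)$, and the left-hand side is at least $-2W$. It follows that $\beta_k\ge h(u,k)$, that is, $uk\in D$. Since $D\ne\emptyset$, all arcs leaving $u$ belong to $D$. □

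Next, we transfer Proposition 4.2 to gadgets. For linear gadgets we use the Pfaffian formulation of matroid parity (see [6], for example).

**Proposition 4.3.** *Let $g$ be the value function of a linear gadget or an intersection gadget. Suppose $|g(X)|<W$ for every feasible $X$, and $g(X)<-K$ for every other $X$ of even size. Then $g$ is vertex-induced on $A$.*

*Proof.* In the linear case, first make all pairs tied. The hypotheses survive small perturbations. By Lemma 2.4, it suffices to show that each $D_z$ in a generic gadget is empty or a star.

**(Intersection gadgets)** Let $\{a,b\}$ be the pair of $z$, where $a$ is in the optimal solution for $\emptyset$. For $|Z|=n+1$, consider the bases that meet $V^\pm\cup\{a,b\}$ in $Z$ and every other pair in one element. Let $\mu(Z)$ be their maximum weight minus $\mathrm{opt}(\emptyset)$.

This function arises by aggregating each other pair and the free set, and then fixing these sums. By Theorem 2.2, it is a valuated matroid. We have $h(I,J)=g(I^+\cup J^-)$. By genericity, $h_b(\emptyset,\emptyset)<0$ and $D=D_z$. So Proposition 4.2 applies.

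**(Linear gadgets: Pfaffians)** Let $R$ be a representing matrix of full row rank, with row set $L$ and column set $N$. Add a free loop if necessary, so that solutions for sets of even size omit an even number of free elements.

Let $Q$ be a skew-symmetric $N\times N$ matrix with an independent indeterminate for each pair and for each two free elements, and with zeros elsewhere. Give the indeterminate of a pair $\{p,p'\}$ the degree $-c_p-c_{p'}$, and give the others degree zero. The degree of a polynomial is the largest degree of its monomials, and $\deg(p/q):=\deg p-\deg q$. For $X$ of even size, put $Y=(N\setminus V^\pm)\cup(X\triangle V^+)$ and

$$
P(X):=\operatorname{pf}\begin{pmatrix}0&R\\-R^{\top}&Q\end{pmatrix}[L\cup Y]=\sum_{B\subseteq Y,\ |B|=|L|}\pm\det R[L,B]\,\operatorname{pf}Q[Y\setminus B].
$$

The nonzero summands correspond to the solutions for $X$, and they have no monomial in common. Hence $g(X)=\deg(P(X)/P(\emptyset))$.

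We use the principal pivot transform [16]. If $\Phi$ is skew-symmetric and $\Phi[Z]$ is nonsingular, it gives a skew-symmetric $\Phi'$ with $\det\Phi'[X]=\det\Phi[Z\triangle X]/\det\Phi[Z]$ for all $X$. After adjusting the signs of the $P(X)$, we thus obtain a skew-symmetric matrix $\Psi$ on $V^\pm$ with $\operatorname{pf}\Psi[X]=P(X)/P(\emptyset)$.

**(Linear gadgets: one pair)** Let $\zeta$ be the indeterminate of the pair of $z$, or its inverse, chosen so that the following holds. Up to a factor common to all $X$, we have $P(X)=P_0(X)+\zeta P_1(X)$, where $P_0$ and $P_1$ are free of $\zeta$, and $P_0$ collects the solutions that agree at $z$ with the optimal solution for $\emptyset$. Then $\deg P_0(\emptyset)>\deg\zeta P_1(\emptyset)$. Write $\operatorname{pf}\Psi[X]=q_0(X)+q_1(X)$, where

$$
q_0(X):=\frac{P_0(X)}{P_0(\emptyset)},\qquad q_1(X):=s\,\big(P_1(X)-q_0(X)P_1(\emptyset)\big),\qquad s:=\frac{\zeta}{P_0(\emptyset)+\zeta P_1(\emptyset)}.
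$$

Since $\deg q_0(X)\le g(X)$, we have $g(X)=\max\{\deg q_0(X),\deg q_1(X)\}$. For an arc $e$, the formulas show that $\deg q_1(e)>\deg q_0(e)$ if $e\in D_z$, and $\deg q_1(e)<\deg q_0(e)$ otherwise.

The two-element sets $X$ give a decomposition $\Psi=\Psi_0+\Psi_1$. The element $s$ is transcendental over the field generated by the other indeterminates, so we may compare its powers in $\operatorname{pf}\Psi[X]=q_0(X)+q_1(X)$. This gives $\operatorname{pf}\Psi_0[X]=q_0(X)$ for all $X$ of even size, and $\operatorname{pf}\Psi_1[X]=0$ for $|X|=4$. All entries of $\Psi$, $\Psi_0$ and $\Psi_1$ have degree less than $W$. Those within $V^+$ or within $V^-$ have degree less than $-K$.

**(Linear gadgets: reduction to rank one)** Suppose $uv\in D_z$, so that $\deg\Psi_1(u^+,v^-)>-W$. Define a column $x$ and a row $y$ by

$$
x_i:=\Psi_1(i^+,v^-),\qquad y_j:=\Psi_1(u^+,j^-)/\Psi_1(u^+,v^-).
$$

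The vanishing Pfaffians give

$$
\Psi_1(i^+,j^-)-x_iy_j=\Psi_1(i^+,u^+)\,\Psi_1(j^-,v^-)/\Psi_1(u^+,v^-),
$$

which has degree less than $W-2K$.

Let $\Lambda$ be the $V^+\times V^-$ block of $\Psi_0$, and let $X=I^+\cup J^-$ with $|I|=|J|$. A term of a Pfaffian on $X$ either belongs to the determinant of the $I^+\times J^-$ block, or has a factor within $V^+$ and a factor within $V^-$. Therefore, up to errors of degree less than $nW-2K<-K$, and with the same sign in both formulas,

$$
\det\Lambda[I,J]\equiv\pm q_0(X),\qquad\det(\Lambda+xy)[I,J]\equiv\pm\big(q_0(X)+q_1(X)\big).
$$

Let $\mu$ be given by the degrees of the maximal minors of

$$
\begin{pmatrix}\mathrm{Id}&\Lambda&0&x\\0&y&1&0\end{pmatrix},
$$

whose columns are indexed by $V^+$, $V^-$, $a$ and $b$. This is a valuated matroid [4]. Its minors at $[I,J]+a$ and $[I,J]+b$ are, up to sign, $\det\Lambda[I,J]$ and $\det(\Lambda+xy)[I,J]-\det\Lambda[I,J]$.

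Thus $h_a(I,J)=\deg q_0(X)$ unless both numbers are less than $-K$, and likewise for $h_b$ and $q_1$. So the hypotheses of Proposition 4.2 hold, and $D=D_z$. □

We return to general digraphs. The symmetric arcs of $G$ define an undirected graph. We call its nonbipartite blocks, regarded as symmetric subgraphs of $G$, the *odd blocks*.

**Theorem 4.4.** *For an odd-cycle-symmetric weighted digraph $(G,w)$ with $n$ vertices, the following are equivalent.*

1. *The weight $w$ is vertex-induced on every odd block.*
2. *The function $f$ is the value function of an intersection gadget.*
3. *The function $f$ is the value function of a linear gadget.*

*If $\max w\le\big(1+\frac1{12n^2}\big)\min w$, the same equivalence holds with $F$ in place of $f$.*

*Proof.* **(Sufficiency)** Every odd cycle is symmetric, and hence lies in an odd block. Apply Proposition 2.5, taking the odd blocks and the remaining single arcs as the pieces.

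**(Necessity)** Let $U$ be the vertex set of an odd block. The ends of any arc in $A[U]$ are joined by an even path in the block. So the arc lies on an odd cycle and is symmetric. Thus $G[U]$ is the block itself. Contract $V^+\setminus U^+$ and delete $V^-\setminus U^-$ in the gadget. This gives a gadget of the same kind for $G[U]$.

For $f$, Proposition 4.3 applies with any sufficiently large $W$. Since $f(e)=w_e$, the claim follows.

For $F$, scale the weights so that $\min w=1$, and put weights on the terminals to obtain $g(X)=F(X)-|X|/2$. If $X$ is feasible, then $0\le g(X)\le1/(12n)$. If $X$ has even size and is not feasible, an even factor within $X$ has at most $|X|/2-1$ arcs. Hence

$$
g(X)\le\frac1{12n}-1<-\frac{10}{11}.
$$

So Proposition 4.3 applies with $W=1/(11n)$. Since $g(e)=w_e-1$, the claim follows. □

## 5 Concluding Remarks

We have shown that the best worst-case ratio of matroid parity gadgets for weighted even factors is $3/2$, and $k/(k-1)$ if there is no odd cycle shorter than the odd number $k$. By Theorem 4.4, every unweighted odd-cycle-symmetric instance has an exact gadget. The obstruction therefore comes from the weights, and it appears already for symmetric weights, which the algorithm of [15] handles exactly.

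Some restriction on the weights is needed in the statement of Theorem 4.4 for $F$. In the complete symmetric digraph on four vertices, give weight 2 to two disjoint edges and weight 1 to the others. These weights are not vertex-induced. However, each triangle can be replaced by a cycle of length two of the same weight, so the bipartite matching gadget represents $F$ exactly.

Two questions remain open. We have not characterized the exact gadgets for $F$ under arbitrary weights. We also do not know whether Theorem 4.4, like Theorem 3.2, extends to parity in non-representable matroids.

## References

[1] Babenko, M. A.: A faster algorithm for the maximum even factor problem, arXiv:1004.2115, 2010.

[2] Cunningham, W. H., and Geelen, J. F.: The optimal path-matching problem, *Combinatorica*, vol. 17 (1997), 315–337.

[3] Cunningham, W. H., and Geelen, J. F.: Vertex-disjoint directed paths and even circuits, manuscript, 1998.

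[4] Dress, A. W. M., and Wenzel, W.: Valuated matroids, *Advances in Mathematics*, vol. 93 (1992), 214–250.

[5] Husić, E., Loho, G., Smith, B., and Végh, L. A.: On complete classes of valuated matroids, *TheoretiCS*, vol. 3 (2024), Article 24.

[6] Iwata, S., and Kobayashi, Y.: A weighted linear matroid parity algorithm, *SIAM Journal on Computing*, vol. 51 (2022), STOC17-238–STOC17-280.

[7] Kazda, A., Kolmogorov, V., and Rolínek, M.: Even delta-matroids and the complexity of planar Boolean CSPs, *ACM Transactions on Algorithms*, vol. 15 (2019), Article 22.

[8] Király, T., and Makai, M.: On polyhedra related to even factors, in *Proceedings of the 10th IPCO Conference*, LNCS 3064, Springer-Verlag, 2004, 416–430.

[9] Kobayashi, Y., Murota, K., and Tanaka, K.: Operations on M-convex functions on jump systems, *SIAM Journal on Discrete Mathematics*, vol. 21 (2007), 107–129.

[10] Kobayashi, Y., and Takazawa, K.: Even factors, jump systems, and discrete convexity, *Journal of Combinatorial Theory, Series B*, vol. 99 (2009), 139–161.

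[11] Murota, K.: *Matrices and Matroids for Systems Analysis*, Springer-Verlag, Berlin, 2000.

[12] Paluch, K., and Wasylkiewicz, M.: Clique-free $t$-matchings in degree-bounded graphs, arXiv:2405.00429, 2024.

[13] Pap, G.: A combinatorial algorithm to find a maximum even factor, in *Proceedings of the 11th IPCO Conference*, LNCS 3509, Springer-Verlag, 2005, 66–80.

[14] Shao, S., and Živný, S.: Real-weighted general factors on subcubic graphs, arXiv:2301.11761, 2023.

[15] Takazawa, K.: A weighted even factor algorithm, METR 2005-17, University of Tokyo, 2005; *Mathematical Programming*, vol. 115 (2008), 223–237.

[16] Tucker, A. W.: A combinatorial equivalence of matrices, in *Combinatorial Analysis*, Proceedings of Symposia in Applied Mathematics 10, American Mathematical Society, 1960, 129–140.
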